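# Budget Allocation from Pairwise Diffusion Probabilities in Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Scalable methods for viral advertising often summarize a network by its pairwise diffusion probabilities: the chance that one user, acting alone, eventually activates another. The best published guarantee we know for choosing $k$ seeds from this summary is of order $1/k$. We prove that for independent cascades on undirected networks the summary loses nothing, because it determines the spread of every budget allocation. Given estimates with a sufficiently small inverse-polynomial error, a randomized polynomial-time algorithm attains the ratio $1-1/\mathrm e-\varepsilon$ for arbitrary concave utilities. We also prove a lower bound on the precision required. It is tight up to a logarithmic factor when the $n$ users share one utility function and the optimal spread is at least $\beta n$ for a fixed $\beta$. In that setting, error $o(1/(n\log n))$ is asymptotically as good as knowing the network. With error $\beta^{-2}/n$, the best possible ratio is $\Theta(\beta)$, which an equal split of the budget already achieves.

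**Keywords** social network, budget allocation, influence maximization, percolation, lower bound

## 1 Introduction

An advertiser who pays users to start a word-of-mouth campaign has to predict their joint effect. Zhang et al. [1] studied this task when each user accepts an offer with a probability that is concave in its size. Their DiscreteGreedy algorithm has ratio $1-1/\mathrm e$ for a discretized budget, but it needs many simulations of the cascade.

Their faster algorithm, DiscreteGreedy++, consults the network only through estimates of the pairwise diffusion probabilities. It combines these by an approximate update rule, so the guarantee of DiscreteGreedy does not carry over. There is an apparent obstacle to any repair. The joint effect of several users depends on how their cascades overlap, whereas each pairwise probability describes one source and one target.

In this paper, we ask how far an algorithm based on pairwise probabilities can be improved, and how accurate its estimates must be. We work throughout with the Independent Cascade (IC) model on undirected networks, where each link has the same probability in both directions.

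### 1.1 Our Results

Let $\eta$ bound the additive error of each estimate, and let $OPT$ be the optimal spread.

- **Identifiability.** The pairwise probabilities determine the distribution of the final active set for every seed set. If no link has probability 1, they also determine all link probabilities (Theorem 2).
- **An algorithm for all concave utilities.** A ratio $\alpha$ achievable on known undirected networks becomes $\alpha-O(\sqrt{n^3\eta\log(n/\eta)})$ when only the estimates are given. The extra time is polynomial in $n$ and $1/\eta$ (Theorem 3). In contrast, DiscreteGreedy++ can have ratio $O(1/n)$ on a tree with unequal utilities, even with exact probabilities (Proposition 2).
- **A lower bound.** No algorithm has a ratio better than $O((n\eta)^{-1/2})$, whatever its running time. For relative error $\delta\le1$, the bound is $O((n\delta)^{-1/4})$ (Theorem 1).
- **A precision threshold.** Suppose that users share one utility function and that $OPT\ge\beta n$ for a fixed $\beta$. With unlimited computation, the optimal ratio tends to 1 for $\eta=o(1/(n\log n))$. It lies between $\beta/2$ and $280\beta$ for $\eta\ge\beta^{-2}/n$ (Corollary 1).

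For arbitrary utilities, or for smaller optimal spreads, our upper and lower bounds on the precision do not match.

### 1.2 Related Work

Kempe et al. [2] formulated influence maximization under the IC model and gave a $(1-1/\mathrm e-\varepsilon)$-approximation. Continuous incentives are treated in [1, 2, 3], and Khanna and Lucier [4] improved the ratio for seed selection on undirected networks. These guarantees assume that the diffusion model is known.

The closest work on pairwise information is that of Vaswani et al. [5]. They replace the probability that a seed set reaches a user by the largest pairwise probability from a seed. For $k$ seeds this gives the ratio $(1-1/\mathrm e)/k$ in any monotone submodular diffusion model. Theorem 3 removes the factor $k$ for undirected IC networks. Network inference methods such as [6, 7] recover links from the times at which users become active, which pairwise probabilities do not record. He and Kempe [8] study noise in the link probabilities themselves.

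Several of our tools are borrowed. Dughmi et al. [9] proved that the expected rank of a random subset of a matroid is concave in $w$ when element $e$ is included with probability $1-\exp(-w_e)$. They used this to design auctions. Lemma 1 is an integrated form of their Hessian computation for graphic matroids. What we add is its use for the inverse problem: the gradient records the pairwise probabilities, and the Hessian controls the change in every spread. We have not found this consequence in the literature.

Our fitting rule is analogous to Boltzmann machine learning [10], and its convergence analysis is the standard one for projected gradient steps [11]. Lemma 2 uses a continuous version of the sampling lemma of Karger et al. [12].

### 1.3 Organization

Section 2 sets up the model. Section 3 proves the lower bound, and then gives the algorithm and the precision it needs. Section 4 compares it with DiscreteGreedy++, and Section 5 concludes.

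## 2 System Model

The users form a set $\mathcal N$ of size $n\ge2$. A known nonempty set $\mathcal E$ of unordered pairs contains all social links. If the links are unknown, $\mathcal E$ is the set of all pairs. Given a budget $B>0$, an allocation is a vector $\boldsymbol b\ge0$ with $\sum_i b_i\le B$.

### 2.1 Utility Model

Each user $i$ independently becomes an initial adopter with probability $p_i=F_i(b_i)$. The utility function $F_i:[0,\infty)\to[0,1]$ is known, continuous, nondecreasing and concave. In particular, $F_i(tx)\ge tF_i(x)$ for $t\in[0,1]$. We write $s(\boldsymbol b)=\sum_i p_i$.

The utilities are *$\kappa$-comparable* if $F_i(x)\le\kappa F_j(x)$ for all $i,j,x$, where $\kappa\ge1$. A common utility function is the case $\kappa=1$.

### 2.2 Information Diffusion Model

*IC Model.* A newly active user has one chance to activate each inactive neighbor, and succeeds across edge $e$ with probability $\mu_e\in[0,1]$. A cascade tries each edge at most once. We may therefore declare each edge *live* in advance, independently with probability $\mu_e$ [2].

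The components of the live graph are called *clusters*, and they form a random partition $\Pi$ of $\mathcal N$. A user ends up active exactly when its cluster contains an initial adopter. Hence the spread is $f(\boldsymbol b)=\mathbb E\,\phi_{\boldsymbol b}(\Pi)$, where

$$\phi_{\boldsymbol b}(\Pi)=\sum_{C\in\Pi}|C|(1-u_C),\qquad u_C=\prod_{i\in C}(1-p_i).$$

The *pairwise diffusion probability* $r_{uv}$ is the probability that $u$ and $v$ lie in one cluster. The *rate* of an edge is $w_e=-\ln(1-\mu_e)\in[0,\infty]$. We write $\mathbb E_w$, $f_w$ and $r(w)$ to show the dependence on the rates. Norms and inner products are taken over coordinates in $\mathcal E$.

*Properties.* We need two elementary facts.

**Claim 1.** *The spread is nondecreasing, $f(\boldsymbol b)\ge s(\boldsymbol b)$, and $f(t\boldsymbol b)\ge tf(\boldsymbol b)$ for $t\in[0,1]$. Moreover,*

$$u_C\sum_{i\in C}p_i\le 1-u_C\le\sum_{i\in C}p_i. \tag{1}$$

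*Proof.* The first two statements are immediate. The function $t\mapsto1-\prod_{i\in C}(1-tp_i)$ is concave on $[0,1]$ and vanishes at 0. Together with $F_i(tb_i)\ge tp_i$, this gives the third. The left side of (1) is at most the probability that $C$ has exactly one initial adopter. The right inequality is a union bound. □

Let $C,D$ be distinct clusters. For $h\in\mathbb R^{\mathcal E}$, let $h(C,D)$ be the sum of $h_e$ over the edges between them. For a function $\phi$ of the partition, let $\nabla_{CD}\phi$ be its change when $C$ and $D$ are merged. The next claim is a form of Russo's formula [13].

**Claim 2.** *If $h$ vanishes on all edges of infinite rate, the derivative of $\mathbb E_w\phi$ in direction $h$ is*

$$\mathbb E_w\sum_{\{C,D\}}h(C,D)\,\nabla_{CD}\phi,$$

*where the sum is over unordered pairs of distinct clusters.*

*Proof.* Let $\Pi^1$ and $\Pi^0$ be the partitions obtained by forcing $e$ to be live and dead, respectively. Then

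$$\frac{\partial}{\partial w_e}\mathbb E_w\phi=\exp(-w_e)\,\mathbb E_w[\phi(\Pi^1)-\phi(\Pi^0)]=\mathbb E_w[\phi(\Pi^1)-\phi(\Pi)].$$

The last difference is $\nabla_{CD}\phi$ if $e$ joins distinct clusters $C,D$ of $\Pi$, and is zero otherwise. Multiply by $h_e$ and sum over $e$. □

### 2.3 Problem Formulation

A *pairwise algorithm* receives $\mathcal N$, $\mathcal E$, the utilities, $B$, an error bound $\eta\in(0,1]$, and numbers $\hat r_{uv}\in[0,1]$ with $|\hat r_{uv}-r_{uv}|\le\eta$ for all pairs. It does not receive $\mu$. It has ratio $\alpha$ if its output satisfies $\mathbb E f(\boldsymbol b)\ge\alpha\,OPT$ for every network and all such estimates.

We assume $OPT>0$. Arithmetic operations on reals, coin flips and utility evaluations take unit time. Throughout, we put

$$M=\lceil\ln(2n/\eta)\rceil .$$

## 3 Budget Allocation from Pairwise Probabilities

We begin with the lower bound. We then show that the pairwise probabilities identify the diffusion process, and turn the proof into an algorithm. The last subsection compares the precision it needs with the lower bound.

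### 3.1 Hardness

The construction hides a group of influential users in a network whose pairwise probabilities are almost those of a star.

**Theorem 1.** *Let $\ell\ge2$ and $n\ge3\ell^2$ be integers, let $\mathcal E$ contain all pairs, and let every utility be $\min\{x,1\}$. There are $\ell$ undirected networks on $n$ users, an integer budget and a single matrix $\hat r$ with the following properties.*

1. *In each network, $0\le r_{uv}-\hat r_{uv}\le\min\{6\ell^2/n,\ (24\ell^4/n)\,\hat r_{uv}\}$ for all $u\ne v$.*
2. *In each network, $OPT\ge n/(7\ell)$.*
3. *Every randomized allocation has expected spread at most $(20/\ell)\,OPT$ in at least one of the networks.*

*Proof. Construction.* Put $B=k=\lfloor n/(3\ell^2)\rfloor$ and $N=2k\ell^2$. Then $k\ge n/(6\ell^2)$ and $N\ge n/3$. Take a hub $z$, a set of $N$ *followers*, and groups $K_1,\dots,K_\ell$ of $k$ users each. These are at most $3k\ell^2\le n$ users. Join each remaining user to $z$ with probability $1/n$.

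In network $j$, call the members of $K_j$ *leaders*. Each leader–follower pair has probability $q=\ell/N$, and each hub–follower pair has probability $1/\ell^2$. Let $\theta$ be the resulting probability that a given leader is connected to $z$. Join each member of the other groups to $z$ with probability $\theta$. These pendant edges do not change $\theta$. All other pairs have probability 0.

The numbers $\theta_u=r_{uz}$, with $\theta_z=1$, do not depend on $j$. Define $\hat r_{uv}=\theta_u\theta_v$.

*Accuracy.* If $u$ or $v$ is the hub or a pendant user, then $r_{uv}=\hat r_{uv}$. Otherwise, let $r^0_{uv}$ be the probability of a live $u$–$v$ path avoiding $z$.

We use two standard inequalities for increasing events of independent edges [13]. By the Harris inequality, the probability that both occur is at least the product of their probabilities. By the van den Berg–Kesten inequality, the probability that they occur on disjoint edge sets is at most that product. A simple path through $z$ connects $u$ and $v$ to $z$ on disjoint edge sets, so

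$$\theta_u\theta_v\le r_{uv}\le\theta_u\theta_v+r^0_{uv}.$$

A follower has $\theta_u\ge1/\ell^2$. For a leader, the paths of length two give

$$\theta\ge1-(1-q/\ell^2)^N\ge1-\exp(-1/\ell)>1/(2\ell).$$

Paths avoiding $z$ alternate between leaders and followers. We bound their expected number by a geometric series, in which two extra edges contribute a factor $kNq^2=1/2$. This gives Table 1, and property 1 follows from $N\ge n/3$.

**Table 1.** Upper Bounds for Paths Avoiding the Hub

| Pair $u,v$ | $r^0_{uv}$ | $r^0_{uv}/\hat r_{uv}$ |
|---|---|---|
| Two leaders | $2Nq^2=2\ell^2/N$ | $8\ell^4/N$ |
| Leader and follower | $2q=2\ell/N$ | $4\ell^4/N$ |
| Two followers | $2kq^2=1/N$ | $\ell^4/N$ |

*The optimum.* Give one unit to each leader. Since $kq=1/(2\ell)\le1/4$,

$$OPT\ge N\bigl(1-\exp(-1/(2\ell))\bigr)\ge\tfrac78k\ell\ge n/(7\ell).$$

*An arbitrary allocation.* Delete the hub. By Table 1, the cluster of a leader now has expected size at most $2+2\ell\le3\ell$. That of any other user has expected size at most $2+1/\ell\le3$.

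A union bound over the followers gives $\theta\le N(2\ell/N)/\ell^2=2/\ell$. With the hub restored, its cluster therefore has expected size at most

$$1+3N/\ell^2+k\ell\theta+1\le10k.$$

Every active user lies in the cluster of the hub or is reached from an initial adopter without using the hub. Thus the spread in network $j$ is at most

$$10k+3k+3\ell\sum_{i\in K_j}b_i.$$

The average over $j$ is at most $16k<(20/\ell)\cdot\frac78k\ell$. Taking expectations over $\boldsymbol b$ proves property 3. □

A pairwise algorithm given $\hat r$ has the same input in all these networks. Choosing the largest admissible $\ell$ gives the bounds $O((n\eta)^{-1/2})$ and $O((n\delta)^{-1/4})$ of Subsection 1.1. Both are trivial when no $\ell\ge2$ is admissible.

*Remark.* Knowing which links exist does not help. All the upper bounds in the proof hold with slack, and $r$ and $OPT$ are continuous and nondecreasing in $\mu$. The theorem thus remains true if every missing link receives a sufficiently small positive probability.

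The ratio in Theorem 1 is of order $OPT/n$ or less. The Uniform baseline of [1], which ignores the network, already achieves this order.

**Proposition 1.** *In an undirected network with a common utility $F$, the allocation $b_i=B/n$ has spread at least $OPT^2/(2n)$.*

*Proof.* Put $\pi=F(B/n)$, which is positive because $OPT>0$. Fix a partition. Let $x_C$ and $y_C$ be the values of $1-u_C$ under an optimal allocation and under the uniform one. By (1) and concavity, $\sum_Cx_C\le n\pi$ and $|C|/y_C\le|C|+1/\pi$. The Cauchy–Schwarz inequality gives

$$\Bigl(\sum_C|C|x_C\Bigr)^2\le\sum_C|C|y_C\cdot\sum_Cx_C^2\bigl(|C|+1/\pi\bigr)\le2n\sum_C|C|y_C .$$

Take expectations and apply Jensen's inequality. □

### 3.2 Identifiability

For finite rate vectors $w,w'$, define

$$\Delta(w,w')=\langle w'-w,\ r(w')-r(w)\rangle.$$

Put $h=w'-w$. For $t\in[0,1]$, let $\mathbb E_t$ denote expectation at rates $w+th$, and let

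$$Q(t)=\mathbb E_t\sum_{\{C,D\}}h(C,D)^2 .$$

**Lemma 1.** *We have $\Delta(w,w')=\int_0^1Q(t)\,dt$. For every function $\phi$ of the partition,*

$$\Bigl|\frac{d}{dt}\mathbb E_t\phi\Bigr|^2\le Q(t)\cdot\mathbb E_t\sum_{\{C,D\}:\,h(C,D)\ne0}(\nabla_{CD}\phi)^2. \tag{2}$$

*Proof.* Let $\psi(\Pi)$ be the sum of $h_e$ over all $e\in\mathcal E$ with both ends in one cluster. Then $\mathbb E_t\psi=\langle h,r(w+th)\rangle$ and $\nabla_{CD}\psi=h(C,D)$. By Claim 2, the derivative of $\mathbb E_t\psi$ is $Q(t)$, which proves the identity. Inequality (2) follows from Claim 2 and Cauchy–Schwarz. □

In particular, $\Delta\ge0$ and $\int_0^1\sqrt{Q(t)}\,dt\le\sqrt\Delta$. Close pairwise probabilities make $\Delta$ small provided that the total rate is bounded. The next lemma arranges such a bound for every network.

**Lemma 2.** *For every undirected network and every $\eta\in(0,1]$, there is a rate vector $w^*$ on $\mathcal E$ with $\|w^*\|_1\le4nM$ whose partition can be coupled to equal $\Pi$ with probability at least $1-\eta$.*

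*Proof.* Let $w$ be the original rates. For $t\in(0,1]$, consider the rates $tw$, with infinite rates left infinite. Let $c(t)$ be the expected number of clusters. Let $d_e(t)$ be the probability that the ends of $e$ lie in different clusters. Call $e$ *tight* if $d_e(1)\le\exp(-M)$, and *loose* otherwise. Loose edges have finite rates.

The union of $M$ independent live graphs at rates $w/M$ is a live graph at rates $w$. Hence $d_e(1)\le d_e(1/M)^M$. Since $d_e$ is nonincreasing, every loose edge has $d_e(t)>1/3$ for $t\le1/M$. For these $t$, Claim 2 gives

$$-c'(t)=\sum_{e:\,w_e<\infty}w_ed_e(t)\ge\frac13\sum_{e\text{ loose}}w_e .$$

As $1\le c(t)\le n$, integration over $(0,1/M]$ shows that the loose edges have total rate at most $3nM$.

Choose a maximal forest among the tight edges. Let $w^*_e$ equal $w_e$ on loose edges, $M$ on forest edges, and 0 elsewhere. Then $\|w^*\|_1\le4nM$.

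Use the same coins for the loose edges in the two networks. Except with probability at most $2n\exp(-M)\le\eta$, the ends of every forest edge are connected in both live graphs. In that event, both partitions equal the one generated by all tight edges together with the live loose edges. □

Since $0\le\phi_{\boldsymbol b}\le n\,s(\boldsymbol b)$ by (1), the coupling implies

$$\|r(w^*)-r\|_\infty\le\eta,\qquad |f_{w^*}(\boldsymbol b)-f(\boldsymbol b)|\le n\eta\,s(\boldsymbol b)\le n\eta\, f(\boldsymbol b). \tag{3}$$

**Theorem 2.** *Consider two undirected IC networks on $\mathcal E$, with rates $w,w'$ and pairwise probabilities $r,r'$.*

1. *If the total rate at each user is at most $\lambda<\infty$ in both networks, then $\|w-w'\|_2\le\exp(2\lambda)\,\|r-r'\|_2$.*
2. *For arbitrary rates, if $\|r-r'\|_\infty\le\eta$, the laws of the two partitions have total variation distance at most $2\eta+5\sqrt{|\mathcal E|\,nM\eta}$.*

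*Hence, if $r=r'$ on $\mathcal E$, the partitions have the same law and every allocation has the same spread. If also no edge has probability 1, the networks are equal.*

*Proof.* For part 1, the two ends of an edge $e$ are both isolated with probability at least $\exp(-2\lambda)$, at every $t$. In that event they contribute $h_e^2$ to the sum defining $Q(t)$. Thus

$$\exp(-2\lambda)\|h\|_2^2\le\Delta(w,w')\le\|h\|_2\,\|r-r'\|_2 .$$

For part 2, apply Lemma 2 to both networks, at a total cost of $2\eta$ in total variation. The new rate vectors are within $8nM$ in $\ell_1$, and their pairwise probabilities are within $3\eta$ on $\mathcal E$. So they satisfy $\Delta\le24nM\eta$.

Let $\phi$ be the indicator of any set of partitions. The sum in (2) has at most $|\mathcal E|$ terms, each at most 1. Integrating shows that $\mathbb E\phi$ changes by at most $\sqrt{|\mathcal E|\Delta}$, as required.

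The final statements follow by letting $\eta\to0$ in part 2, and from part 1. □

For spreads, (2) gives stronger bounds than total variation does.

**Lemma 3.** *Let $w,w'$ be finite, and put $\Delta=\Delta(w,w')$ and $s=s(\boldsymbol b)$. Then*

$$|f_{w'}(\boldsymbol b)-f_w(\boldsymbol b)|\le ns\sqrt\Delta. \tag{4}$$

*If $F_i(b_i)\ge\rho>0$ for every user, then also*

$$\Bigl|\sqrt{f_{w'}(\boldsymbol b)}-\sqrt{f_w(\boldsymbol b)}\Bigr|\le\sqrt{s\Delta/(2\rho)}. \tag{5}$$

*Proof.* Fix a set $S$ of initial adopters, and let $\phi$ be the total size of the clusters meeting $S$. A merger changes $\phi$ only if exactly one of the two clusters meets $S$. The change is then the size of the other cluster. Hence $\sum(\nabla_{CD}\phi)^2\le|S|n^2\le|S|^2n^2$. Integrating (2) and averaging over $S$ proves (4).

For (5), compute

$$\nabla_{CD}\phi_{\boldsymbol b}=|C|u_C(1-u_D)+|D|u_D(1-u_C).$$

By (1), we have $|C|u_C\le(1-u_C)/\rho$ and $\sum_D(1-u_D)\le s$. Therefore

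$$\sum_{\{C,D\}}(\nabla_{CD}\phi_{\boldsymbol b})^2\le2\sum_C|C|^2u_C^2\sum_D(1-u_D)^2\le\frac{2s}{\rho}\,\phi_{\boldsymbol b}.$$

The function $g(t)=\mathbb E_t\phi_{\boldsymbol b}$ is positive, and (2) gives $|(\sqrt g)'|\le\sqrt{sQ(t)/(2\rho)}$. Integration proves (5). □

### 3.3 PairFit Algorithm

*Algorithm.* PairFit maintains a trial network and samples a live graph from it in each round. It lowers the rate of an edge whose ends were connected and raises the rate otherwise, by amounts that balance at the estimated probability. It reads the estimates only on $\mathcal E$.

**Algorithm 1.** *PairFit*

> **input:** $\mathcal N,\mathcal E,\hat r,\eta$
>
> 1. Set $W=4nM$, $T=\lceil|\mathcal E|/\eta^2\rceil$, $\gamma=W/\sqrt{|\mathcal E|T}$ and $w^1=0$.
> 2. For $t=1,\dots,T$:
>    - Sample a live graph at rates $w^t$.
>    - For each $e\in\mathcal E$, set $Y^t_e=1$ if its ends lie in one cluster, and $Y^t_e=0$ otherwise.
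>    - Let $w^{t+1}$ be the Euclidean projection of $w^t+\gamma(\hat r-Y^t)$ onto $\{w\ge0:\|w\|_1\le W\}$.
> 3. Return a vector $\hat w$ chosen uniformly from $w^1,\dots,w^T$.

*Analysis.* From now on, $w^*$ is the vector that Lemma 2 gives for the true network, and $\Delta=\Delta(w^*,\hat w)$.

**Lemma 4.** $\mathbb E\Delta\le20nM\eta$.

*Proof.* Projection does not increase the distance to $w^*$, so

$$\|w^{t+1}-w^*\|_2^2\le\|w^t-w^*\|_2^2-2\gamma\langle w^t-w^*,Y^t-\hat r\rangle+\gamma^2|\mathcal E|.$$

Given $w^t$, the mean of $Y^t$ is $r(w^t)$. Summing over $t$ and taking expectations gives

$$\mathbb E\langle\hat w-w^*,r(\hat w)-\hat r\rangle\le\frac{W^2}{2\gamma T}+\frac{\gamma|\mathcal E|}2=W\sqrt{|\mathcal E|/T}\le W\eta .$$

By (3), $\|\hat r-r(w^*)\|_\infty\le2\eta$. Also, $\|\hat w-w^*\|_1\le2W$. Replacing $\hat r$ by $r(w^*)$ thus adds at most $4W\eta$. □

An *$\alpha$-solver* is an algorithm with expected ratio $\alpha\le1$ on known undirected networks.

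**Theorem 3.** *For every undirected IC network, all concave utilities and every budget, running an $\alpha$-solver on the output of PairFit gives an allocation $\boldsymbol a$ with*

$$\mathbb Ef(\boldsymbol a)\ge\bigl(\alpha-12\sqrt{n^3M\eta}\bigr)\,OPT .$$

*Proof.* Put $\zeta=n\eta+n\sqrt\Delta$. By (3), (4) and Claim 1, we have $|f_{\hat w}(\boldsymbol b)-f(\boldsymbol b)|\le\zeta f(\boldsymbol b)$ for all allocations simultaneously.

The fitted optimum is therefore at least $(1-\zeta)OPT$, and $f(\boldsymbol a)\ge f_{\hat w}(\boldsymbol a)-\zeta\,OPT$. Thus $\mathbb Ef(\boldsymbol a)\ge(\alpha-2\mathbb E\zeta)OPT$. Finally, Lemma 4 and Jensen's inequality give

$$\mathbb E\zeta\le n\eta+\sqrt{20n^3M\eta}\le6\sqrt{n^3M\eta}.\qquad\square$$

*Time Complexity.* One round needs a component search and a sort for the projection, so PairFit takes time polynomial in $n$ and $1/\eta$. If the estimates are more accurate than necessary, we run it with a larger $\eta$.

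For completeness, we recall a solver with $\alpha=1-1/\mathrm e-O(\varepsilon)$ that takes time polynomial in $n$ and $1/\varepsilon$. Let $\tilde f$ be the average of $\phi_{\boldsymbol b}$ over $O(n^2\varepsilon^{-2}(n+\log(1/\varepsilon)))$ sampled partitions. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ the spreads of all nonempty seed sets are estimated within $\varepsilon$. These spreads are at least 1, so $\tilde f$ has relative error at most $\varepsilon$ at every allocation.

Run DiscreteGreedy [1] on $\tilde f$ with $m=\lceil n/\varepsilon\rceil$ equal pieces. Each $u_C$ is a product of nonnegative, nonincreasing convex functions of separate coordinates. Hence $\tilde f$ is monotone and submodular in the pieces, and greedy obtains $1-1/\mathrm e$ of the best value on the grid [14]. If $\boldsymbol b^*$ is optimal, rounding $(1-\varepsilon)\boldsymbol b^*$ up to the grid stays within the budget. By Claim 1, the grid loses at most a factor $1-\varepsilon$.

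### 3.4 How to Choose $\eta$

Theorem 3 asks for an error of about $n^{-3}$, far below the scale of Theorem 1. The loss in (4) comes from large clusters without an initial adopter. For comparable utilities, spreading a small part of the budget equally makes such clusters unlikely. For $\varepsilon\in(0,1)$, define

$$\bar{\boldsymbol b}=(1-\varepsilon)\boldsymbol b+\varepsilon\,(B/n,\dots,B/n).$$

**Theorem 4.** *Suppose that the network is undirected and the utilities are $\kappa$-comparable. For the allocation $\boldsymbol a$ of Theorem 3,*

$$\mathbb Ef(\bar{\boldsymbol a})\ge(\alpha-8\varepsilon)\,OPT-\frac{40\kappa n^2M\eta}{\varepsilon^2}.$$

*Proof.* If $n\eta>\varepsilon$, the right side is negative because $OPT\le n$. So assume $n\eta\le\varepsilon$.

Let user $j$ minimize $F_j(B/n)$, and call this value $\pi$. It is positive, since otherwise all utilities vanish. For any allocation $\boldsymbol b$, the vector $\bar{\boldsymbol b}$ is an allocation, and concavity gives

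$$F_i(\bar b_i)\ge\varepsilon\pi,\qquad s(\bar{\boldsymbol b})\le\kappa\sum_iF_j(\bar b_i)\le\kappa n\pi.$$

By (5), the square roots of $f_{\hat w}(\bar{\boldsymbol b})$ and $f_{w^*}(\bar{\boldsymbol b})$ differ by at most $\omega=\sqrt{\kappa n\Delta/(2\varepsilon)}$. Consequently,

$$|f_{\hat w}(\bar{\boldsymbol b})-f_{w^*}(\bar{\boldsymbol b})|\le2\omega\sqrt{f_{w^*}(\bar{\boldsymbol b})}+\omega^2\le\varepsilon f_{w^*}(\bar{\boldsymbol b})+2\omega^2/\varepsilon .$$

By (3), $|f_{w^*}-f|\le\varepsilon f$. So for every allocation $\boldsymbol b$,

$$|f_{\hat w}(\bar{\boldsymbol b})-f(\bar{\boldsymbol b})|\le Z:=3\varepsilon\,OPT+\kappa n\Delta/\varepsilon^2. \tag{6}$$

Apply (6) and Claim 1 to an optimal allocation. This shows that the fitted optimum is at least $(1-\varepsilon)OPT-Z$. Applying them to $\boldsymbol a$ gives

$$\mathbb Ef(\bar{\boldsymbol a})\ge(1-\varepsilon)\,\mathbb Ef_{\hat w}(\boldsymbol a)-\mathbb EZ\ge(\alpha-2\varepsilon)\,OPT-2\,\mathbb EZ .$$

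Lemma 4 completes the proof. □

**Corollary 1.** *Fix $\beta\in(0,1)$, and consider undirected IC instances with a common utility function and $OPT\ge\beta n$.*

1. *If $\eta=o(1/(n\log n))$, a pairwise algorithm with unlimited computation has ratio $1-o(1)$. A polynomial-time one has ratio $1-1/\mathrm e-o(1)$.*
2. *If $\beta^{-2}/n\le\eta\le1$, the best ratio of any pairwise algorithm lies between $\beta/2$ and $280\beta$. The same holds for estimates with relative error $\delta$, where $\beta^{-4}/n\le\delta\le1$.*

*Proof.* For part 1, replace $\eta$ by $\max\{\eta,n^{-2}\}$. Then $nM\eta\to0$, and Theorem 4 with $\varepsilon=(nM\eta)^{1/3}$ gives the ratio $\alpha-(8+40/\beta)\varepsilon$. Use an exact solver for the first statement. For the second, use the solver of Subsection 3.3 with accuracy $1/n$.

For part 2, Proposition 1 gives the ratio $\beta/2$. The upper bound is trivial if $\beta>1/14$. Otherwise, apply Theorem 1 with $\ell=\lfloor1/(7\beta)\rfloor\ge2$, noting that $n\ge\beta^{-2}\ge3\ell^2$. Its networks have $OPT\ge\beta n$. Their estimates meet both error bounds, because $6\ell^2\le\beta^{-2}$ and $24\ell^4\le\beta^{-4}$. Finally, $20/\ell\le280\beta$. □

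## 4 Comparison with DiscreteGreedy++

Better estimates alone do not give DiscreteGreedy++ a constant ratio. That algorithm keeps an estimate $q_v$ of the probability that other users influence $v$, starting from 0. When user $i$ receives a piece of size $B/m$, it multiplies $1-q_v$ by $1-\pi_ir_{iv}$ for each $v\ne i$ [1, Section 4], where

$$\pi_i=1-\frac{1-F_i(b_i+B/m)}{1-F_i(b_i)}.$$

Each piece goes to the user with the largest estimated gain. With $r_{ii}=1$, this gain is

$$\pi_i\sum_vr_{iv}(1-q_v)(1-F_v(b_v)).$$

**Proposition 2.** *For every $n=20k$, there is an instance on an undirected tree, with concave utilities and $OPT\ge n/15$, on which DiscreteGreedy++ obtains spread at most 11. This holds for every $m$, with exact pairwise probabilities.*

*Proof.* Take a path of $19k-1$ users with zero utility, joined by edges of probability 1. Attach one user $d$ to the path with probability $1/(2k)$. Attach $k$ further users to it with probability $1/(8k)$ each. These $k+1$ users have utility $1-\exp(-x)$, and $B=k$.

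For each of them, $\pi_i$ always equals $\pi=1-\exp(-k/m)\le k/m$. Path users have estimated gain 0. All estimated gains are nonincreasing, so lazy evaluation selects a true maximizer.

Suppose that all pieces so far went to $d$. Every path user then has $1-q_v\ge(1-\pi/(2k))^m\ge1/2$. The estimated gain of $d$ is thus at least $\pi(19k-1)/(4k)\ge4.5\pi$. That of any other user is at most $\pi(1+n/(8k))=3.5\pi$. By induction, $d$ receives the whole budget, and the spread is at most $1+n/(2k)=11$.

Giving one unit to each of the $k$ further users activates the path with probability at least $1-\exp(-(1-1/\mathrm e)/8)>0.075$. The path has at least $0.9n$ users, so $OPT\ge n/15$. □

From the same input, Theorem 3 gives the ratio $1-1/\mathrm e-\varepsilon$. The improvement is in the guarantee. We have not run experiments and do not claim that PairFit is competitive in speed.

## 5 Conclusions

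For independent cascades on undirected networks, pairwise diffusion probabilities contain all the information needed to allocate a budget, and it can be extracted in polynomial time. When users share a utility function and the optimum reaches a fixed fraction of them, the required precision is $1/n$ up to a logarithmic factor.

Two gaps remain. The first is that logarithmic factor. The second concerns arbitrary utilities and budgets, where error $o(1/(n^3\log n))$ suffices and error $\omega(1/n)$ rules out every constant ratio. We have not determined the exponent between these bounds.
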